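\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools,times}
\usepackage{algpseudocode,algorithm}
\newcommand{\CORE}{\mathsf{CORE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\restrict}{\mathord{\upharpoonright}}

\begin{document}

\title{Friends, Strangers and Stability:\\ A Dichotomy for Regular Popularity Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the popularity games of Liu and Wei, the members of a social network form groups in order to be well connected within them. We ask which ways of measuring popularity guarantee a core stable formation on every undirected network. We consider payoffs that depend only on a player's numbers of friends and strangers in her group, strictly increase with the first and, once she has a friend, strictly decrease with the second. Such a payoff is \emph{regular} if either every additional friend outweighs any number of strangers or, from some point on, no additional friend does. We prove that a regular payoff guarantees stability if and only if friends have lexicographic priority or no group containing a stranger is better than being alone. For every other regular payoff the core can be empty, and deciding whether it is non-empty is $\NP$-hard on networks of bounded degree. This is a converse to the two existence theorems of Dimitrov, Borm, Hendrickx and Sung. We also show that regularity cannot be omitted, and extend the negative result to size-normalised harmonic and decay centrality.
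\end{abstract}

\section{Introduction}
People like to have their friends around them, and they feel less significant in a crowd of strangers. A group that grows usually offers its members more of both. Any account of how individual needs produce lasting groups must therefore say how friends are weighed against strangers.

Liu and Wei \cite{LiuWei} measure a player's \emph{popularity} by her degree within her group divided by the size of the group. A division into groups is \emph{core stable} if no set of players can all become more popular by forming a new group. They ask whether every network has such a division, and they propose to study other centrality indices in the same way. For their measure the answer is negative: Aziz et al.\ \cite{Aziz} give a counterexample with 40 nodes. This leaves open whether the fault lies with one formula. Perhaps a milder normalisation, or a suitable price per stranger, would always produce stable groups.

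Two extreme attitudes are known to do so \cite{Dimitrov}. If one more friend matters more than any number of strangers, the connected components are stable. If no stranger is ever accepted, some partition into cliques is stable. Neither attitude allows a compromise, and the groups found in society typically lie between cliques and components. We show that, under natural monotonicity and regularity assumptions, every compromise fails on some network.

Write $f(a,b)$ for the payoff of a player with $a$ friends and $b$ strangers in her group. We assume that $f$ strictly increases in $a$ and decreases in $b$, strictly so when $a\geq1$. We call $f$ \emph{regular} if the statement ``$f(a,b)>f(a-1,0)$ for all $b$'' holds either for all $a\geq 1$ or for only finitely many $a$. No functional form is assumed.

Our contributions are as follows. (1) A regular $f$ admits a core stable formation on every network if and only if
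\[
f(a,b)>f(a-1,0)\ \text{ for all }a\geq1,\ b\geq0,
\qquad\text{or}\qquad
f(a,1)\leq f(0,0)\ \text{ for all }a.
\]
For every other regular $f$, deciding existence is $\NP$-hard, even when degrees are bounded by a constant depending on $f$ (Theorem~\ref{thm:main}). In particular this holds for $a-\lambda b$ with any $\lambda>0$, and for $a/(a+b+1)^\theta$ with any $0<\theta\leq1$. (2) The same negative conclusions hold for a family of distance-based centralities (Corollary~\ref{cor:distance}). (3) Without regularity there are further stable measures, including a family for which Seidman's $k$-cores form stable groups (Theorems~\ref{thm:kcore} and~\ref{thm:alternate}).

\smallskip
\noindent{\bf Related works.}
Our games are hedonic games \cite{Banerjee,Bogomolnaia}, and those of \cite{LiuWei} are the simple symmetric fractional hedonic games of \cite{Aziz}. The positive half of our dichotomy is essentially due to Dimitrov et al.\ \cite{Dimitrov}; our contribution is the converse. The closest negative result is in \cite{Aziz}. It concerns the single measure $a/(a+b+1)$, for which it also gives $\Sigma_2^p$-completeness on unrestricted networks. Br\^anzei and Larson \cite{Branzei} give an empty core for size-normalised harmonic centrality. Dividing degree by the number of \emph{other} group members does guarantee stability \cite{Monaco}, and \cite{Demeulemeester} extends this to a sufficient condition on the normalisation. Under these payoffs a large clique is no better than a pair, so they are not strictly increasing in $a$.

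Hardness results for symmetric additive games use several weights \cite{AzizAdditive,Peters}, or neutral players besides friends and enemies \cite{Ota,Chen}. Peters and Elkind \cite{PetersElkind} give general conditions for hardness. These require that players can rank their individual friends freely, and the authors point to games with few preference intensities as a possible source of tractability. In our games all friends are interchangeable. Pycia \cite{Pycia} characterises the sharing rules that guarantee stability when coalition outputs vary over a rich domain. Here only the unweighted network varies.

We borrow three ideas. Instability comes from odd cycles, as in the roommates problem \cite{Gale}. Clause gadgets are unstable until a true literal releases them, as in \cite{Ronn,PetersElkind}. Players are given outside options, like the subsidies of \cite{Aziz}. The main task is to make these ideas work for a payoff about which almost nothing is known.

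\paragraph*{\bf Paper organisation.}
Section~\ref{sec:model} defines the games, and Section~\ref{sec:special} treats the stable cases. Section~\ref{sec:padding} builds outside options into a network. Section~\ref{sec:hard} uses them in three hardness constructions. Section~\ref{sec:main} shows that these cover all remaining regular measures. Section~\ref{sec:conclusion} lists open questions.

\section{Popularity Measures and Universal Stability}\label{sec:model}

\paragraph*{\bf Networks and games.}
A \emph{network} is a finite simple undirected graph $G=(V,E)$, and $G\restrict S$ is the sub-network induced on $S\subseteq V$. The \emph{friends} of $v$ in a set $S\ni v$ are its neighbours in $S$. The other members of $S\setminus\{v\}$ are its \emph{strangers}. A \emph{payoff rule} $\rho$ gives $v$ a real number $\rho(v,S)$ that depends only on the isomorphism type of $G\restrict S$ with $v$ marked. A \emph{coalition formation} $\W$ is a partition of $V$, and $\rho_\W(v)$ is the payoff of $v$ in its part.

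\begin{definition}
A non-empty set $S$ \emph{blocks} $\W$ if $\rho(v,S)>\rho_\W(v)$ for all $v\in S$. A formation with no blocking set is \emph{core stable}. The rule $\rho$ is \emph{universally stable} if every network has a core stable formation.
\end{definition}

For a fixed rule $\rho$, the problem $\CORE(\rho)$ asks whether a given network has a core stable formation. We call $\rho$ \emph{hard} if it is not universally stable and, for some constant $\Delta$, $\CORE(\rho)$ is $\NP$-hard on networks of maximum degree at most $\Delta$. Our reductions use only finitely many integers depending on $\rho$, so $\rho$ need not be computable.

\paragraph*{\bf Popularity.}
Our main interest is in rules that count friends and strangers.

\begin{definition}
A \emph{popularity measure} is a function $f\colon\mathbb N\times\mathbb N\to\mathbb R$ such that for all $a,b\geq0$ we have $f(a+1,b)>f(a,b)$ and $f(a,b+1)\leq f(a,b)$, the latter strictly if $a\geq1$. As a payoff rule, it gives $f(a,b)$ to a node with $a$ friends and $b$ strangers.
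\end{definition}

Put $c_a\coloneqq f(a,0)$, the payoff in a clique of size $a+1$. A node with at most $a$ friends gets at most $c_a$. If $a\geq 1$ and it also has a stranger, it gets less than $c_a$.

\paragraph*{\bf Tolerance.}
For $a\geq1$, the \emph{tolerance}
\[
\tau(a)\coloneqq\sup\{b\mid f(a,b)>c_{a-1}\}\in\mathbb N\cup\{\infty\}
\]
is the number of strangers that a player will accept in order to gain an $a$-th friend.

\begin{definition}
A popularity measure is \emph{friend-oriented} if $\tau(a)=\infty$ for all $a\geq1$, and \emph{stranger-averse} if $f(a,1)\leq c_0$ for all $a$. It is \emph{regular} if it is friend-oriented or $\tau(a)$ is finite for all sufficiently large $a$.
\end{definition}

Regularity follows from a weak form of diminishing returns: whenever the $a$-th friend is worth only finitely many strangers, so is the next one.

\smallskip
\noindent{\bf Example 1.} The measure $a/(a+b+1)$ of \cite{LiuWei} has $\tau(1)=\infty$ and $\tau(a)=0$ for $a\geq2$. The measure $a-\lambda b$ with $\lambda>0$ has constant tolerance $\lceil1/\lambda\rceil-1$. The two preference orders of \cite{Dimitrov} are represented by $a-b/(b+1)$, which is friend-oriented, and by $a/(a+1)-b$, which is stranger-averse. All these measures are regular.

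\begin{lemma}\label{lem:basic}
Let $f$ be a popularity measure, $a\geq2$ and $\tau(a)<\infty$. Suppose a node has at most $a$ friends in $S$ and gets at least $c_{a-1}$. Then it has either $a-1$ friends and no stranger, or $a$ friends and at most $\tau(a)+1$ strangers.
\end{lemma}
\begin{proof}
With at most $a-1$ friends, only the first alternative gives $c_{a-1}$. With $a$ friends, use $f(a,\tau(a)+2)<f(a,\tau(a)+1)\leq c_{a-1}$.
\qed\end{proof}

\paragraph*{\bf Other centralities.}
Some of our arguments apply to more general rules.

\begin{definition}
A payoff rule is \emph{graded} if there are numbers $c_0<c_1<\cdots$ such that a node with $a$ friends and no stranger gets $c_a$, and a node with no friend gets at most $c_0$. A graded rule is \emph{intolerant} if there is $a_0\geq2$ such that, for all $a\geq a_0$, a node with at most $a$ friends and at least one stranger gets less than $c_{a-1}$.
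\end{definition}

Every popularity measure is graded. It is intolerant exactly when $f(a,1)<c_{a-1}$ for all sufficiently large $a$.

\section{Stability under Special Classes of Measures}\label{sec:special}
The two existence arguments of \cite{Dimitrov} can be combined through a classical notion of cohesion. The \emph{$k$-core} of a network \cite{Seidman} is the largest set of nodes in which every member has at least $k$ friends. It contains all other such sets. The $\infty$-core is empty.

\begin{theorem}\label{thm:kcore}
Let $1\leq k\leq\infty$, and let $f$ be a popularity measure with $f(a,1)\leq c_0$ for $a<k$ and $\tau(a)=\infty$ for $a\geq k$. Then $f$ is universally stable. In particular, friend-oriented measures $(k=1)$ and stranger-averse measures $(k=\infty)$ are universally stable.
\end{theorem}
\begin{proof}
Take the connected components of the $k$-core as coalitions. Partition the other nodes by repeatedly removing a largest clique. Every node gets at least $c_0$, and a node of the $k$-core with $a$ friends there gets more than $c_{a-1}\geq c_{k-1}$.

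Suppose $S$ blocks. Then any member with a stranger in $S$ has at least $k$ friends in $S$. If $|S|>k$, all members have at least $k$ friends, so $S$ lies in the $k$-core. A member who loses one of her present friends is worse off. Hence $S$ is a union of components of the $k$-core, and nobody gains.

If $|S|\leq k$, then $S$ is a clique that is too small to attract a node of the $k$-core. The first removed clique that meets $S$ has at least $|S|$ nodes, so its members in $S$ do not gain.
\qed\end{proof}

Each finite $k$ occurs: let $f(a,b)=a-b/(b+1)$ if $a\geq k$ or $b=0$, and $f(a,b)=a-k-b$ otherwise. For $1<k<\infty$ this measure is not regular.

\section{Outside Options from Network Structure}\label{sec:padding}
Unstable networks are easier to design if each player can be assigned a payoff that she is always able to secure.

\begin{definition}
A \emph{reserve game} consists of a network, a payoff rule, and a \emph{reserve} $r(v)\in\mathbb R$ for each node. A set $S$ is \emph{viable} if $\rho(v,S)\geq r(v)$ for all $v\in S$, with at least one strict inequality. An \emph{outcome} is a family of disjoint viable sets. A node gets its payoff in the set that covers it, or its reserve if it is uncovered. An outcome is \emph{stable} if no non-empty set blocks it by giving all its members strictly more.
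\end{definition}

Every blocking set is viable. To simulate reserves under a graded rule, choose integers $a_v\geq2$ and $m_v\geq0$ for each $v\in V$. Attach to $v$ a collection of $m_v$ new disjoint cliques of size $a_v$, called its \emph{pads}. The nodes of a pad are adjacent to each other, to $v$, and to nothing else. Call the resulting network $G^+$, and let $H_v$ consist of $v$ and its pads. Put
\[
r(v)\coloneqq c_{m_va_v}.
\]
Then $v$ gets $r(v)$ in $H_v$, and at most $r(v)$ in any subset of $H_v$. The padding is \emph{sound} if, for every $v$, every pad $Q$ of $v$ and every $q\in Q$:
\begin{description}
\item[(P1)] $\rho(q,H_v)>c_{a_v-1}$;
\item[(P2)] if $\rho(q,S)\geq c_{a_v-1}$, then either $S\subseteq Q\cup\{v\}$, or $S\supseteq Q\cup\{v\}$ and $\rho(w,S)<r(w)$ for all $w\in S\cap V$ other than $v$.
\end{description}

\begin{lemma}\label{lem:padding}
If the padding is sound, then $G^+$ has a core stable formation if and only if the reserve game on $G$ has a stable outcome.
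\end{lemma}
\begin{proof}
Let $\W$ be core stable in $G^+$, and let $Q$ be a pad of $v$. As $Q$ does not block, some $q\in Q$ gets at least $c_{a_v-1}$ in its coalition $S$, so (P2) applies to $S$. If $S\subsetneq Q\cup\{v\}$, then $|S|=a_v$. If moreover $S\neq Q$, the missing node of $Q$ has no friend in its coalition, and $Q\cup\{v\}$ blocks. Hence either $Q\in\W$, or $Q\cup\{v\}$ lies within one coalition. In the second case we call $Q$ \emph{used}. We observe:
\begin{equation}\label{eq:used}
\text{if $w\in V$ and $\rho_\W(w)<r(w)$, then some pad of $w$ is used.}
\end{equation}
Indeed, otherwise $H_w$ blocks by (P1).

Consider a coalition $S$ that contains a used pad of $v$. If $S\cap V=\{v\}$, then $S\subseteq H_v$ and $v$ gets at most $r(v)$. Otherwise, by (P2), every other $w\in S\cap V$ gets less than $r(w)$. By \eqref{eq:used} such a $w$ has a used pad, and (P2) for that pad shows that $v$ gets less than $r(v)$. In both cases no node of $S\cap V$ exceeds its reserve.

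The other coalitions that meet $V$ lie inside $V$. By \eqref{eq:used} they give every member at least its reserve. The viable ones form an outcome $\Out$ in which every node of $V$ gets at least as much as in $\W$. A set blocking $\Out$ would block $\W$, so $\Out$ is stable.

Conversely, let $\Out$ be stable. Form $\W$ from the sets of $\Out$, the set $H_v$ for each uncovered $v$, and the individual pads of the covered nodes. Nodes of $V$ keep their payoffs, and nodes in pads of $v$ get at least $c_{a_v-1}$. Suppose $S$ blocks $\W$. As $\Out$ is stable, $S$ meets a pad $Q$ of some $v$. A proper subset of $Q\cup\{v\}$ gives at most $c_{a_v-1}$. So (P2) yields $S\cap V=\{v\}$, since all nodes of $S\cap V$ exceed their reserves. This applies to every pad that meets $S$. Hence $S\subseteq H_v$, and $v$ does not gain.
\qed\end{proof}

\begin{lemma}\label{lem:sound}
The padding is sound in each of the following cases.
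\begin{enumerate}
\item[(a)] The rule is intolerant, and $m_v\leq1$ and $a_v\geq a_0$ for all $v\in V$.
\item[(b)] The rule is a popularity measure, and $(m_v-1)a_v\leq\tau(a_v)<m_wa_w$ for all $v,w\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ lie in a pad $Q$ of $v$. It has exactly $a_v$ neighbours in $G^+$.

In case (a), $q$ gets $c_{a_v}$ in $H_v$. If it gets at least $c_{a_v-1}$ in $S$, it has no stranger there, so $S\subseteq Q\cup\{v\}$.

In case (b), $q$ has $(m_v-1)a_v\leq\tau(a_v)$ strangers in $H_v$, which gives (P1). Suppose $\rho(q,S)\geq c_{a_v-1}$ and $S\not\subseteq Q\cup\{v\}$. By Lemma~\ref{lem:basic}, $S\supseteq Q\cup\{v\}$ and $|S|\leq a_v+\tau(a_v)+2$. All nodes of $Q$ are strangers to any other $w\in S\cap V$. So $w$ has a stranger and at most $\tau(a_v)+1\leq m_wa_w$ friends, and gets less than $r(w)$.
\qed\end{proof}

\section{The Computational Complexity of Deciding Stability}\label{sec:hard}
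Throughout this section, $\varphi$ is a formula in conjunctive normal form in which each clause has three distinct variables and each variable occurs in at most four clauses. Satisfiability of such formulas is $\NP$-complete \cite{Tovey}. In each case we build, in polynomial time, a reserve game of bounded degree that has a stable outcome exactly when $\varphi$ is satisfiable. Its reserves come from a sound padding with bounded $a_v$ and $m_v$. By Lemma~\ref{lem:padding} the rule is then hard; any unsatisfiable $\varphi$ gives a network with no core stable formation.

\subsection{Intolerant rules}

\begin{theorem}\label{thm:intolerant}
Let $\rho$ be a graded, intolerant rule. Suppose that, for infinitely many $n$, the two non-adjacent nodes of the complete graph $K_n$ minus an edge get more than $c_0$. Then $\rho$ is hard.
\end{theorem}

\begin{proof}
Fix $s\geq a_0+40$ such that the hypothesis holds for $n=s+1$. Algorithm~\ref{alg:construction} builds a network as a union of graphs called \emph{blocks}. To \emph{link} two blocks, we identify a triangle of one with a triangle of the other. The triangles used for different links are disjoint, and they avoid the nodes named $x,y,x',y'$.

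\begin{algorithm}
\caption{Construction of a reserve game given $\varphi$}\label{alg:construction}
\begin{algorithmic}[1]
\State For each literal $\ell$, create a clique $L_\ell$ of size $s+2$. Link the two literal blocks of each variable.
\For{each clause}
\State Create $R$ and $R'$ of size $s+1$, complete except for one edge $xy$ and $x'y'$, respectively.
\State Create cliques $I,I'$ of size $s$ and cliques $J,J'$ of size $s-1$.
\State Identify a node of $J$ with $x$, and a node of $J'$ with $x'$.
\State Link the pairs $(R,R')$, $(R,I)$, $(I,J)$, $(R',I')$, $(I',J')$.
\State Link $R$ with $L_\ell$ for each literal $\ell$ of the clause.
\EndFor
\State Give reserve $c_0$ to all nodes $x,y,x',y'$, and reserve $c_{s-3}$ to all nodes in links.
\State Call the other nodes \emph{anchors}. Give reserve $c_{t-2}$ to each anchor in a block of size $t$.
\end{algorithmic}
\end{algorithm}

Each block is an induced sub-network. Each node lies in at most two blocks, and an anchor lies in only one. A block has at most 17 non-anchors. By Lemma~\ref{lem:sound}(a) the reserves come from a sound padding, with no pads at $x,y,x',y'$.

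\smallskip
\noindent\emph{Viable sets.} A \emph{version} of a block is a subset that omits at most one of its nodes. We claim that every viable set $S$ is a version of a block. Suppose $S$ contains an anchor of a block $B$ of size $t$. The anchor has $t-1$ neighbours and gets at least $c_{t-2}$. By intolerance it has no stranger, so $S$ is a version of $B$. Suppose instead that $S$ has no anchor. A link node in $S$ would have at most 32 friends and get less than $c_{s-3}$. So $S$ consists of nodes named $x,y,x',y'$. These are pairwise non-adjacent and get at most $c_0$, which contradicts viability.

Call a block \emph{present} in an outcome if one of its versions belongs to the outcome, and \emph{absent} otherwise. Linked blocks share three nodes, so their versions intersect and they cannot both be present.

\smallskip
\noindent\emph{From a stable outcome to an assignment.} Fix a stable outcome. Since $L_\ell$ and $L_{\bar\ell}$ are not both present, it suffices to show that every clause has a literal whose block is present. Suppose some clause has none. We prove two facts about its blocks. Both also hold for the primed blocks, by the same proofs.
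\begin{enumerate}
\item[(i)] \emph{If $R$ is absent, then $x$ and $y$ are uncovered.} Otherwise $J$ is present, so $I$ is absent. Every node of $I$ is then uncovered or in a version of $J$, and gets at most $c_{s-2}$. Thus $I$ blocks.
\item[(ii)] \emph{The whole of $R$ is not a set of the outcome.} Otherwise $I$ is absent, and $x$ has $s-1$ friends and a stranger, so it gets less than $c_{s-2}$. The other nodes of $J$ are uncovered or form $J\setminus\{x\}$, and get $c_{s-3}$. Thus $J$ blocks.
\end{enumerate}
One of $R,R'$ is absent; call it $R^*$. By (i), its two non-adjacent nodes get $c_0$, and by the choice of $s$ they prefer $R^*$. Its other nodes would get $c_s$ in $R^*$. Each of them is uncovered, or lies in a version of $I$ or $I'$, or, by (ii), lies in an $s$-node version of the other of $R,R'$, where it has no stranger. In each case it gets at most $c_{s-1}$. Hence $R^*$ blocks, a contradiction.

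\smallskip
\noindent\emph{From an assignment to a stable outcome.} Given a satisfying assignment, take $L_\ell$ for each true literal, and take $I$, $R'\setminus\{x'\}$ and $J'$ for each clause. These are disjoint viable cliques. No subset of one of them blocks. We check the versions of the remaining blocks.
\begin{itemize}
\item A version of $R$, or of the block of a false literal, contains a node that already gets $c_{s+1}$. This node does not gain.
\item A version of $J$ or $I'$ contains a node that already gets $c_{s-1}$, in $I$ or $R'\setminus\{x'\}$ respectively. This node does not gain.
\item A version of $R'$ of size $s$ gives its anchors $c_{s-1}$, which they already have. The whole of $R'$ gives $y'$ less than $c_{s-2}$, whereas $y'$ now gets $c_{s-1}$.
\end{itemize}
So the outcome is stable.
\qed\end{proof}

\begin{corollary}\label{cor:distance}
Let $1=\omega(1)>\omega(2)\geq\omega(3)\geq\cdots\geq0$ and $\omega(\infty)=0$. The rule
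\[
\rho(v,S)=\frac1{|S|}\sum_{u\in S\setminus\{v\}}\omega\bigl(\dist_{G\restrict S}(u,v)\bigr)
\]
is hard. This includes harmonic centrality, $\omega(i)=1/i$, and decay centrality, $\omega(i)=\delta^{i-1}$ with $0<\delta<1$.
\end{corollary}
\begin{proof}
The rule is graded with $c_a=1-1/(a+1)$, and any node with a friend gets more than $c_0$. Put $\varepsilon=1-\omega(2)$. A node with at most $a$ friends and with $b\geq1$ strangers gets at most $1-(1+\varepsilon b)/(a+b+1)$. This is below $c_{a-1}=1-1/a$ when $b(\varepsilon a-1)>1$, and so whenever $a>2/\varepsilon$. Theorem~\ref{thm:intolerant} applies.
\qed\end{proof}

\subsection{Measures that tolerate strangers}
When strangers are cheap, overlapping near-cliques may merge, and we need different blocks. We first isolate the properties that they must have.

A \emph{kernel} of a directed graph is an independent set $K$ such that every vertex outside $K$ has an arc into $K$. Following Chv\'atal \cite{Chvatal}, we encode $\varphi$ by a directed graph $D$. For each variable, with literals $\ell,\bar\ell$, take a cycle $\ell\to\bar\ell\to\ell'\to\bar\ell'\to\ell$. For each clause take a cycle $k_1\to k_2\to k_3\to k_1$, and arcs $k_1\to\ell$ for its three literals. No two arcs are opposite, and all in-degrees and out-degrees are at most 5.

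A directed triangle has no kernel. So a kernel of $D$ contains a literal of every clause, and it contains no complementary pair. Conversely, a satisfying assignment gives the kernel consisting of $\ell,\ell'$ for all true $\ell$, together with all vertices $k_3$. Thus $D$ has a kernel if and only if $\varphi$ is satisfiable.

\begin{lemma}\label{lem:kernel}
Suppose a reserve game has a set $B_i$ for each vertex $i$ of $D$, such that:
\begin{description}
\item[(K1)] every member of $B_i$ gets more than its reserve in $B_i$;
\item[(K2)] every viable set $S$ lies in exactly one $B_i$, and $\rho(v,S)\leq\rho(v,B_i)$ for some $v\in S$;
\item[(K3)] $B_i\cap B_j=\varnothing$ if $i$ and $j$ are distinct and not joined by an arc;
\item[(K4)] if $i\to j$, then any viable sets $S\subseteq B_i$ and $T\subseteq B_j$ intersect, and $\rho(v,S)<\rho(v,B_j)$ for all $v\in S\cap B_j$.
\end{description}
Then the game has a stable outcome if and only if $D$ has a kernel.
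\end{lemma}
\begin{proof}
If $K$ is a kernel, then $\{B_i\mid i\in K\}$ is an outcome. Let $S\subseteq B_i$ be viable. If $i\in K$, then $S$ does not block by (K2). Otherwise $i\to j$ for some $j\in K$, and $S$ does not block by (K4).

Given a stable outcome, let $K$ consist of those $i$ for which $B_i$ contains a set of the outcome. By (K4), $K$ is independent. Suppose $i\notin K$ has no arc into $K$. By (K2) and (K3), each node of $B_i$ is uncovered or lies in a set $S\subseteq B_h$ of the outcome with $h\to i$. By (K1) and (K4), $B_i$ blocks. Hence $K$ is a kernel.
\qed\end{proof}

The next construction makes each block as large as its members will tolerate, so that two blocks cannot merge. High structural cohesion, in the sense of \cite{WhiteHarary}, prevents a block from splitting.

\begin{theorem}[Harary \cite{Harary}]\label{thm:harary}
For $2\leq d<n$ there is a $d$-connected graph with $n$ nodes and $\lceil dn/2\rceil$ edges.
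\end{theorem}
All degrees in such a graph equal $d$, except for at most one degree $d+1$. For a popularity measure and an integer $a$ with $\tau(a)<\infty$, define
\begin{equation}\label{eq:d}
m(a)\coloneqq1+\lfloor\tau(a)/a\rfloor,\qquad d(a)\coloneqq a\cdot m(a)+1.
\end{equation}

\begin{lemma}\label{lem:tolerant}
Let $f$ be a popularity measure. If some $a\geq100$ satisfies $\tau(a)<\infty$ and $1\leq\tau(d(a))<\infty$, then $f$ is hard.
\end{lemma}
\begin{proof}
Put $d=d(a)$ and $n=d+1+\tau(d)\geq d+2$. Start with the graph of Theorem~\ref{thm:harary}. Choose five nodes of degree $d$ as \emph{entries}. Pick a non-neighbour of each entry and add these edges. At most 11 nodes, including the entries, now have degree above $d$. Choose five nodes of degree $d$ as \emph{exits}, and call all other nodes of degree $d$ \emph{anchors}. There are at most $16<d$ non-anchors. Hence the anchors induce a connected graph, and every non-anchor is adjacent to an anchor.

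Take a copy $B_i$ of this block for each vertex of $D$. For each arc $i\to j$, identify an exit of $B_i$ with an entry of $B_j$, using no node twice. Two blocks share at most one node, so each block is an induced sub-network, and (K3) holds. Give every node the reserve $c_{d-1}$, by means of $m(a)$ pads of size $a$. This padding is sound by Lemma~\ref{lem:sound}(b). Each member of a block gets at least $f(d,\tau(d))>c_{d-1}$ in it, which is (K1).

Let $S$ be viable. Some member gets more than $c_{d-1}$, so $|S|\geq d+1$. A member with fewer than $d$ friends would then have a stranger and get less than $c_{d-1}$. So all members have at least $d$ friends in $S$. A node has at most 32 neighbours that are not anchors, so $S$ contains an anchor of some $B_i$. Every anchor in $S$ has all its $d$ neighbours in $S$. By connectivity, $B_i\subseteq S$. Lemma~\ref{lem:basic}, applied to an anchor, gives $|S|\leq n+1$. A single extra node could be adjacent only to non-anchors of $B_i$, and would have at most 16 friends. Hence $S=B_i$, which gives (K2).

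Finally, let $i\to j$. The common node gets $f(d,\tau(d))$ in $B_i$, and at least $f(d+1,\tau(d)-1)$ in $B_j$. The latter is larger, which gives (K4). Lemma~\ref{lem:kernel} completes the reduction.
\qed\end{proof}

One boundary case remains, in which a stranger exactly cancels a friend. It includes the measure $a-b$.

\begin{lemma}\label{lem:tie}
Let $f$ be a popularity measure and $d\geq100$. If $f(d,1)=c_{d-1}$ and $\tau(a)=0$ for all $a\geq d-2$, then $f$ is hard.
\end{lemma}
\begin{proof}
Delete 15 disjoint edges from $K_{d+2}$. Take one endpoint of each deleted edge, and divide these nodes into five triangles, the \emph{exits}. Choose five disjoint triangles among the nodes of degree $d+1$ as \emph{entries}. Call the other nodes of degree $d+1$ \emph{anchors}. There are 45 non-anchors.

Take a copy $B_i$ for each vertex of $D$. For each arc $i\to j$, identify an exit of $B_i$ with an entry of $B_j$, using no triangle twice. Again each block is induced, and (K3) holds. Give anchors the reserve $c_d$ and all other nodes the reserve $c_{d-2}$, using one pad per node. This is sound by Lemma~\ref{lem:sound}(b). In a block, anchors get $c_{d+1}$ and all nodes get at least $f(d,1)=c_{d-1}$. So (K1) holds.

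Let $S$ be viable. Its members have at least $d-2$ friends in $S$, and a node has at most 90 neighbours that are not anchors. So $S$ contains an anchor of some $B_i$. Apply Lemma~\ref{lem:basic} with $a=d+1$. Either $S$ is $B_i$ minus one node, or $S$ is $B_i$ plus at most one node. An extra node would have at most 45 friends, which is too few. Thus $S\subseteq B_i$ and $|B_i\setminus S|\leq1$. The anchor lies in no other block and gets at most $c_{d+1}$ in $S$, which gives (K2).

If $i\to j$, viable subsets of $B_i$ and $B_j$ each contain two of the three common nodes, so they intersect. A common node has only $d$ neighbours in $B_i$. It gets at most $c_d$ in any subset of $B_i$, and $c_{d+1}$ in $B_j$. So (K4) holds, and Lemma~\ref{lem:kernel} applies.
\qed\end{proof}

\section{The Dichotomy}\label{sec:main}
The tolerance of a regular measure may grow arbitrarily fast or oscillate. Nevertheless, the three constructions cover all cases.

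\begin{theorem}\label{thm:main}
A regular popularity measure $f$ is universally stable if and only if it is friend-oriented or stranger-averse. If it is neither, then $\CORE(f)$ is $\NP$-hard, even on networks whose maximum degree is bounded by a constant depending on $f$.
\end{theorem}
\begin{proof}
The two stable cases follow from Theorem~\ref{thm:kcore}. Suppose $f$ is regular and belongs to neither. Choose $a_1\geq100$ such that $\tau(a)<\infty$ for all $a\geq a_1$. If $\tau(d(a))\geq1$ for some $a\geq a_1$, then $f$ is hard by Lemma~\ref{lem:tolerant}.

Otherwise $\tau(d(a))=0$ for all $a\geq a_1$. In particular $\tau(a_2)=0$ for $a_2=d(a_1)$. By \eqref{eq:d}, $\tau(a)=0$ implies $d(a)=a+1$. Induction therefore gives $\tau(a)=0$, that is, $f(a,1)\leq c_{a-1}$, for all $a\geq a_2$. If equality holds for some $a\geq a_2+2$, then $f$ is hard by Lemma~\ref{lem:tie}.

In the remaining case $f$ is intolerant. As it is not stranger-averse, $f(a,1)>c_0$ for some $a$, and hence for all larger $a$. So $f$ is hard by Theorem~\ref{thm:intolerant}.
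\qed\end{proof}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] Let $g,h\colon\mathbb N\to\mathbb R$ be strictly increasing, with $g$ concave and $g(0)=h(0)=0$. The measure $g(a)-h(b)$ is universally stable if $\inf_{a\geq1}(g(a)-g(a-1))\geq\sup h$ or $\sup g\leq h(1)$. Otherwise it is hard. In particular, symmetric additive games with the two weights $1$ and $-\lambda$ are hard for every $\lambda>0$.
\item[(b)] The measure $a/(a+b+1)^\theta$ is hard for all $0<\theta\leq1$.
\item[(c)] The rule $a/(a+b)^\theta$, with payoff $0$ for a player who is alone, is hard for $0<\theta<1$. It is universally stable for $\theta=0$ and for $\theta\geq1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $\tau(a)=\infty$ exactly when $g(a)-g(a-1)\geq\sup h$. So concavity gives regularity, and the two conditions describe the two stable cases.

In (b), and in (c) for $0<\theta<1$, we have popularity measures with $f(1,1)>0=c_0$ and $f(a,b)\to0$ as $b\to\infty$. Hence $\tau(a)<\infty$ for $a\geq2$, and Theorem~\ref{thm:main} applies.

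The stable cases of (c) are known \cite{Monaco,Demeulemeester}. For $\theta=0$ the grand coalition is stable. For $\theta\geq1$ an adjacent pair attains the largest possible payoff, so a maximal matching is stable.
\qed\end{proof}

A formation is \emph{strictly core stable} if there is no set in which some member gains and no member loses.

\begin{corollary}
A regular popularity measure admits a strictly core stable formation on every network if and only if it is friend-oriented.
\end{corollary}
\begin{proof}
For a friend-oriented measure, take the connected components, as in \cite{Dimitrov}. A set in which nobody loses is a union of components, so nobody gains. By Theorem~\ref{thm:main} it remains to rule out stranger-averse measures. Consider a path on three nodes. In the grand coalition an end node gets $f(1,1)<f(2,1)\leq c_0$, and it prefers to be alone. In any other formation some end node has no friend. It gains by pairing with the middle node, which does not lose.
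\qed\end{proof}

Theorem~\ref{thm:kcore} shows that regularity cannot be omitted from Theorem~\ref{thm:main}. Nor is it enough that the tolerance be finite infinitely often.

\begin{theorem}\label{thm:alternate}
There is a universally stable popularity measure that is not stranger-averse and has $\tau(a)=0$ for every even $a\geq2$.
\end{theorem}
\begin{proof}
Let $f(a,b)=a-b/(b+1)$, except that $f(a,0)=a+3/4$ for odd $a$. This is a popularity measure with $f(1,1)>c_0$. For even $a\geq 2$ we have $f(a,1)=a-1/2<c_{a-1}$. We show, by induction on $|V|$, that every reserve game whose reserves are even non-negative integers has a stable outcome. Taking all reserves equal to $c_0=0$ then proves the theorem.

We may assume that $G$ is connected, since a non-empty intersection of a blocking set with a component also blocks. If $r(v)\geq\deg(v)$ for some $v$, then $r(v)\geq c_{\deg(v)}$, so we leave $v$ uncovered and delete it. Otherwise $V$ gives each $v$ more than $\deg(v)-1\geq r(v)$. If the outcome $\{V\}$ is stable we are done. If not, let $S$ be a smallest set that blocks it, and put $a=|S|$.

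A node that prefers a set to $V$ although it loses a friend must have even degree, lose exactly one friend, and have no stranger in that set. Call a node of $S$ a \emph{border node} if it has a neighbour outside $S$. Border nodes exist by connectivity. Each is adjacent to the rest of $S$ and has exactly one outside neighbour, and $a$ is even.

Suppose $T$ meets $S$ and all nodes of $T\cap S$ prefer $T$ to $S$. If $T$ contains no border node, then a node of $T\cap S$ loses a friend in $T$ and so has no stranger there. Hence $T\subsetneq S$, contradicting minimality. So $T$ contains a border node, which gets more than $a-1/4$. This forces $T=S\cup\{v\}$, where $v$ is its outside neighbour. All nodes of $S$ gain, so all are adjacent to $v$. Thus $S$ is a clique whose only outside neighbour is $v$, and $T$ is unique.

If there is no such $T$, add $S$ to a stable outcome on $V\setminus S$. Otherwise take a stable outcome on $V\setminus S$ with the reserve of $v$ raised to $\max\{r(v),a\}$. Add $T$ if $v$ is uncovered and $r(v)<a$, and add $S$ if not. Nodes outside $S$ keep their payoffs, and nodes of $S$ get at least their payoffs in $S$. So only $T$ could block, but $v$ already gets at least $a=\rho(v,T)$.
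\qed\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
The empty core of popularity games cannot be repaired by adjusting the balance between friends and strangers. Among regular popularity measures, only the two extreme attitudes guarantee stable groups.

We have not classified the irregular measures, and Theorems~\ref{thm:kcore} and~\ref{thm:alternate} show that the answer there is more varied. It is also open whether $\CORE(f)$ is $\Sigma_2^p$-hard for every regular measure outside the two stable cases. Lastly, our unstable networks are carefully designed. For a fixed measure, which random models of social networks have core stable formations with high probability?

\end{document}
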